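# Falling without Forgetting: Weight-Dependent Plasticity Sets the Lifetime of Decayed Memories in Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Relearning part of a forgotten set of associations can restore the rest, an effect known as free-lunch learning (FLL). Stone and Jupp proved that, in a linear network trained by the delta rule, FLL follows synaptic drift but not synaptic decay. Here, we prove that the outcome depends on how the plasticity of a synapse varies with its weight. We consider one linear unit with $n$ weights and Gaussian associations, at a fixed load below capacity, and let $n\to\infty$. We solve the learn–forget–relearn protocol exactly for a general class of weight-dependent delta rules and of Lipschitz forgetting laws. We then let every weight decay as $e^{-t}$. If plasticity at weak synapses is of order $|w|^\gamma$, then the fraction of each nonrelearned target that returns after relearning is of order $e^{-(1-\gamma)t}$ for $\gamma<1$, of order $1/t$ for $\gamma=1$, and of order $1$ for $\gamma>1$. For pure power rules with $0<\gamma\le1$ and suitably scaled initial weights, any fixed amount of decay yields FLL at low enough load. For pure power rules with $\gamma>1$, at low load and with small initial weights, relearning a small fraction of the associations restores the others almost perfectly, however long the decay has lasted. Thus a single synaptic decay rate can give exponential, power-law or permanent retention.

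## Author Summary

If every synapse that holds a memory fades, is the memory lost? In the standard linear model, practising part of the faded memory brings back none of the rest. That model assumes that weak and strong synapses are equally easy to change. We analyse what happens when they are not. If weak synapses change more slowly than strong ones, then practice regrows the synapses that used to be strong, and unpractised items return with them. The recoverable memory can then outlast the synaptic strengths by any length of time.

## Introduction

Since Ebbinghaus, it has been known that material which cannot be recalled may still be relearned with unusual ease [1]. Hinton and Plaut found a stronger effect in neural networks: retraining on some degraded associations improves the others [2]. This free-lunch learning (FLL) has also been reported in humans [3].

Stone and Jupp developed its theory for linear networks. They proved that FLL occurs if weights drift isotropically [4], and that it is negative if weights decay towards zero [5]. They suggested that evolution may therefore have favoured drift, despite the lower metabolic cost of decay.

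Both results assume an additive learning rule, under which the change in a weight does not depend on its size. However, changes in dendritic spines are roughly proportional to spine size [6], and observed weight distributions have been used to argue for non-additive plasticity [7]. This leaves open which combinations of plasticity and forgetting yield FLL, and for how long.

The second question matters because synaptic potentiation often decays exponentially, whereas human forgetting is better described by a power law [8], and part of a foreign vocabulary survives for decades [9]. Synaptic models usually obtain slow forgetting from hidden states with many time scales [10,11]. Here, each synapse has one state variable and one decay rate.

The rules that we use are instances of mirror descent, and their end points are known [12,13]. They also describe diagonal linear networks, whose dependence on small initial weights changes with depth [14]. Fine-tuning of such networks on a second task that shares features with the first is studied in [15–17]. In FLL, by contrast, the targets share no structure, and the relearned associations are among those that produced the weights. The two stages of learning therefore use the same random matrix, which is the main difficulty. Exact asymptotics for repeated reweighting in [18] require fresh data at each stage, and [19] treats a different pair of regressions on shared data. To our knowledge, neither the solution of the FLL protocol nor the three retention laws below have been obtained before.

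### Definition of Performance Error

We use the protocol of [4,5]. A unit with weight vector $\mathbf w\in\mathbb R^n$ responds to input $\mathbf x$ with $\mathbf w\cdot\mathbf x$. It learns two sets $A_1,A_2$ of $n_1,n_2$ associations, reaching weights $\mathbf w_0$. Forgetting changes these to $\mathbf w_1$. Relearning $A_2$ alone then gives $\mathbf w_2$.

Let $\mathbf X_i,\mathbf d_i$ be the inputs and targets of $A_i$, and let $\mathbf X,\mathbf d$ be those of $A_1\cup A_2$. Put

$$E_{\rm pre}=|\mathbf X_1\mathbf w_1-\mathbf d_1|^2,\qquad E_{\rm post}=|\mathbf X_1\mathbf w_2-\mathbf d_1|^2,\qquad \delta=E_{\rm pre}-E_{\rm post}.\tag{1}$$

FLL means that $\delta>0$.

Input components are $N(0,1/n)$ and targets are $N(0,\sigma^2)$, with $\sigma>0$, and all are independent. We let $n\to\infty$ with $n_i/n\to\alpha_i>0$. The *load* is $\alpha=\alpha_1+\alpha_2$, and the relearned fraction is $\rho=\alpha_2/\alpha$. Every other limit is taken after $n\to\infty$.

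### Definition of Plasticity and Forgetting

A *plasticity function* is an even continuous function $h$ with $h(w)>0$ for $w\ne0$. During learning and relearning,

$$\dot w_j=h(w_j)\sum_i(d_i-\mathbf w\cdot\mathbf x_i)\,x_{ij},\tag{2}$$

where the sum is over the associations being trained. Training is run to convergence. The choice $h=1$ is the rule of [4,5], and $h=|w|$ is multiplicative plasticity.

Let $u$ be an antiderivative of $1/h$. We read Equation 2 as an equation for $u(w_j)$. There are two cases.

- If $\int_0^1dw/h<\infty$, then weights can cross zero. We put $I=\mathbb R$ and assume $\alpha<1$.
- Otherwise, weights keep their sign. We put $I=(0,\infty)$ and assume $\alpha<1/2$.

These bounds on $\alpha$ are the storage capacities. All weights start at a common value $w_*\in I$.

The map $\Lambda(w)=w+u(w)$ is an increasing bijection from $I$ to $\mathbb R$. A *forgetting law* is a rule $\Lambda(w_{1j})=F(\Lambda(w_{0j}),\xi_j)$, where the $\xi_j$ are independent standard normal variables. We require $F$ to be Lipschitz, continuously differentiable off a closed null set, and not identically equal to its first argument. For $h=1$, this covers drift, decay and nonlinear shrinkage.

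*Decay for time $t>0$* means $\mathbf w_1=r\mathbf w_0$, with $r=e^{-t}$. We say that $h$ has *exponent* $\gamma\ge0$ if

$$h(w)\asymp|w|^\gamma\ \text{ for }0<|w|\le1,\qquad \inf_{|w|\ge1}h(w)>0,\tag{3}$$

where $\asymp$ means that the ratio lies between two positive constants. For such $h$, decay is a forgetting law, and $I=\mathbb R$ exactly when $\gamma<1$.

## Results

We first solve the protocol in general, and then apply the solution to decay. Proofs, and the full statement of Theorem 1, are given in the Methods section.

### Theorem 1

*For every plasticity function and every forgetting law, the responses to $A_1$ after relearning are asymptotically distributed as*

$$c\times\text{target}+\text{independent centred Gaussian noise}.\tag{4}$$

*The constant $c$ and the noise variance are determined by six scalar equations (Equations 11 and 12). Moreover, $E_{\rm pre}/n_1$ and $E_{\rm post}/n_1$ converge in probability to constants $\mathcal E_{\rm pre}$ and $\mathcal E_{\rm post}$, which are given by the same solution.*

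We call $c$ the *recovered fraction*. If $\mathcal E_{\rm post}<\mathcal E_{\rm pre}$, then FLL occurs with probability tending to one.

### Corollary 1

*Let $h=1$ and $w_*=0$. Let $c_1$ be the limiting least-squares coefficient of $\mathbf w_1$ on $\mathbf w_0$, and let $v$ be the limiting mean squared residual. Then $c=c_1$ and*

$$\frac{\delta}{n_1}\to\alpha_2\left(v-\frac{(1-c_1)^2\sigma^2}{1-\alpha_2}\right).\tag{5}$$

Drift ($c_1=1$) gives the positive FLL of [4], and decay ($v=0$) gives the negative FLL of [5]. Under the additive rule, relearning can remove noise but does not restore lost signal.

For the remaining results, forgetting is decay for time $t$. Before relearning, each response is exactly $e^{-t}$ times its target, so $\mathcal E_{\rm pre}=(1-r)^2\sigma^2$.

### Theorem 2

*Let $h$ have exponent $\gamma$, and fix $\alpha_1,\alpha_2,\sigma,w_*$. Then $c(t)>0$ and, as $t\to\infty$,*

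$$c(t)\asymp\begin{cases}e^{-(1-\gamma)t},&0\le\gamma<1,\\ 1/t,&\gamma=1,\\ 1,&\gamma>1.\end{cases}\tag{6}$$

*If $\gamma\le1$, then $\liminf_{t\to\infty}\mathcal E_{\rm post}\ge\sigma^2/(1-\alpha_2)$, so FLL is negative for all large $t$.*

This holds at every load below capacity, and only the behaviour of $h$ at weak synapses enters. A positive recovered fraction does not by itself imply FLL, because relearning also adds noise. The next two theorems show that the signal outweighs this noise at low load.

### Theorem 3

*Let $h=|w|^\gamma$, with $w_*=0$ if $0\le\gamma<1$ and $w_*=1$ if $\gamma=1$. Fix $t$, $\rho$ and $\alpha\sigma^2$, and let $\alpha\to0$. Then $c$ tends to the unique positive root $c_*$ of*

$$c=r\left(1-\rho+\frac{\rho}{c^2}\right)^{\gamma/(2-2\gamma)}\ \ (\gamma<1),\qquad c=r\exp\left\{\frac{\rho s^2}{2}\left(\frac1{c^2}-1\right)\right\}\ \ (\gamma=1).\tag{7}$$

*Here $s$ is the limiting standard deviation of the log weights, given by $s^2e^{s^2}=\alpha\sigma^2$. Also, $\mathcal E_{\rm post}/\mathcal E_{\rm pre}\to(1-c_*)^2/(1-r)^2$. If $\gamma>0$, then $r<c_*<1$, so FLL occurs at all sufficiently low loads.*

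For example, take $\gamma=1$, $s=1$ and $\rho=1/2$. At $t=3$, relearning raises the nonrelearned responses from 5% to about 34% of their targets. At $t=10$, it raises them from 0.005% to about 17%. For $\gamma=1$, Equation 7 gives $c_*\sim s\sqrt{\rho/(2t)}$ as $t\to\infty$, which is again a power law.

### Theorem 4

*There is an absolute constant $C$ with the following property. Let $h=|w|^\gamma$ with $\gamma>1$, and suppose that $\rho\log(1/\alpha)\ge C\log(2/\rho)$. Then, for all sufficiently small $w_*>0$ and all $t>0$,*

$$\mathcal E_{\rm post}\le\frac{C\log(2/\rho)}{\rho(1-\rho)\log(1/\alpha)}\times\begin{cases}\mathcal E_{\rm pre},&1<\gamma<2,\\ \sigma^2,&\gamma\ge2.\end{cases}\tag{8}$$

*How small $w_*$ must be depends on $\gamma,\alpha,\rho,\sigma$, but not on $t$.*

Thus, at low load, relearning a small fraction of the associations restores almost all of the memory after arbitrarily long decay. Together, Theorems 2 and 4 show that, among pure power rules, FLL can persist as $t\to\infty$ if and only if $\gamma>1$.

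### The Geometry of Relearning

The following picture is not part of the proofs, but it explains Equation 6.

In the coordinates $u(\mathbf w)$, learning an association adds a multiple of its input vector. For $h=|w|^\gamma$, decay acts on these coordinates as a contraction if $\gamma<1$, a translation if $\gamma=1$, and a dilation if $\gamma>1$. In each case, the contribution of $A_1$ is multiplied by $r^{1-\gamma}$.

To regrow the weights, relearning must add a contribution from $A_2$ of size about $1+\int_r^1x^{-\gamma}dx$. The recovered fraction is of the order of the ratio of these two contributions.

## Discussion

We have shown that, in this model, synaptic decay does not determine how long a memory can be recovered. The same exponential decay gives three different retention laws, according to the plasticity of weak synapses. Multiplicative plasticity, the case suggested by [6,7], lies exactly on the boundary and gives a power law.

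It follows that FLL in behaviour is not, by itself, evidence for drift rather than decay. Nor need FLL carry the metabolic price discussed in [5]. For $h=|w|$, Equation 9 below makes $\mathbf w_2-\mathbf w_0$ orthogonal to $\log\mathbf w_2-\log\mathbf w_1$. Hence

$$t\sum_j(w_{2j}-w_{0j})=-\sum_j(w_{2j}-w_{0j})(\log w_{2j}-\log w_{0j})\le0.$$

The total weight is therefore no larger after decay, or after relearning, than it was after learning.

In the regime of Theorem 4, learning selects a small set of strong synapses, and relearning is in effect confined to them. The memory then resides in which synapses were selected. This resembles the proposal that silent engrams are stored in connectivity [20]. Statistically, it is related to Freedman's observation that regressors selected to fit noise appear to predict it [21].

The results concern a linear unit with Gaussian inputs, in the limit $n\to\infty$. They assume that relearning is completed, and do not bound how long this takes. Theorems 2–4 assume noiseless decay, so they do not describe weights that have fallen below a noise floor. We do not claim that the rate in Equation 8 is optimal.

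## Methods

We first prove that the limit equations have a solution, and then that the network converges to it. We then analyse the equations under decay.

For random variables, $\|\cdot\|$ is the $L^2$ norm. For vectors, $\|\mathbf x\|=|\mathbf x|/\sqrt n$. We write $x_\pm=\max(\pm x,0)$.

### The End Point of Learning

For $w'\in I$, put

$$D(w,w')=\int_{w'}^w\{u(x)-u(w')\}\,dx,$$

with $D=\infty$ for $w$ outside the closure of $I$. This function is strictly convex in $w$ and grows at least linearly, uniformly over bounded $w'$.

With probability tending to one, $\mathbf X\mathbf w=\mathbf d$ has a solution in $I^n$. For $I=(0,\infty)$, this holds because $\ker\mathbf X$ contains a strictly positive vector when $\alpha<1/2$, by Wendel's theorem [22]. The minimiser $\mathbf w^\circ$ of $\sum_jD(w_j,w'_j)$ over these solutions is the unique point of $I^n$ with

$$\mathbf X\mathbf w^\circ=\mathbf d,\qquad u(\mathbf w^\circ)-u(\mathbf w')\in\operatorname{row}\mathbf X.\tag{9}$$

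It is the limit of Equation 2 started at $\mathbf w'$ (compare [13]). To see this, write $u(\mathbf w)-u(\mathbf w^\circ)=\mathbf X^T\mathbf z$. Then $|\mathbf X\mathbf w-\mathbf d|$ is nonincreasing, and $|\mathbf z|^2/2$ decreases at the rate

$$(\mathbf w-\mathbf w^\circ)\cdot\{u(\mathbf w)-u(\mathbf w^\circ)\}=\mathbf z\cdot(\mathbf X\mathbf w-\mathbf d).$$

This rate is bounded, so $\mathbf w$ stays in a compact subset of $I^n$. The rate vanishes only at $\mathbf w^\circ$, so $\mathbf w\to\mathbf w^\circ$. The same applies to relearning, with $\mathbf X_2,\mathbf d_2$ in place of $\mathbf X,\mathbf d$.

### The Limit Equations

The six unknowns are $a_0,a_2>0$, a real number $c$, and the covariance matrix of a nondegenerate centred Gaussian pair $(Y_0,Y_2)$. Let $\xi$ be an independent standard normal variable. Define $I$-valued variables by

$$\begin{aligned}u(W_0)-u(w_*)&=a_0(Y_0-W_0),\\ \Lambda(W_1)&=F(\Lambda(W_0),\xi),\\ u(W_2)-u(W_1)&=a_2(Y_2+cW_0-W_2).\end{aligned}\tag{10}$$

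Each $W_i$ and $u(W_i)$ is a Lipschitz function of $(Y_0,Y_2,\xi)$. Write $\partial_i=\partial/\partial Y_i$. For $i=0,2$, we have

$$p_i:=\partial_iW_i=\frac{a_ih(W_i)}{1+a_ih(W_i)}\in[0,1).$$

Put

$$V=W_2-cW_0,\qquad c_1=\mathbb E[\partial_0W_1]/\alpha,\qquad V_1=W_1-c_1W_0,$$

$$\mathcal E_{\rm post}=(1-c)^2\sigma^2+\mathbb EV^2,\qquad \mathcal E_{\rm pre}=(1-c_1)^2\sigma^2+\mathbb EV_1^2.$$

The equations are

$$\mathbb Ep_0=\alpha,\qquad \mathbb Ep_2=\alpha_2,\qquad \mathbb E\,\partial_0V=0,\tag{11}$$

$$\alpha\,\mathbb EY_0^2=\sigma^2+\mathbb EW_0^2,\qquad \alpha_2\,\mathbb EY_2^2=\mathcal E_{\rm post},\qquad \alpha\,\mathbb E[Y_0Y_2]=(1-c)\sigma^2+\mathbb E[W_0V].\tag{12}$$

### Theorem 1

*Equations 11 and 12 have a solution. For any solution, the following empirical distributions converge in probability, in quadratic Wasserstein distance:*

1. *that of $(w_{0j},w_{1j},w_{2j})$, to the law of $(W_0,W_1,W_2)$;*
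2. *that of $(d_i,\mathbf w_2\cdot\mathbf x_i)$ over $A_1$, to the law of $(d,\ cd+\|V\|Z)$;*
3. *that of $(d_i,\mathbf w_1\cdot\mathbf x_i)$ over $A_1$, to the law of $(d,\ c_1d+\|V_1\|Z)$.*

*Here $d\sim N(0,\sigma^2)$ and $Z\sim N(0,1)$ are independent. In particular, $c$, $\mathcal E_{\rm pre}$ and $\mathcal E_{\rm post}$ do not depend on the choice of solution.*

### Existence of a Solution

We solve two convex problems in $L^2$, a device used for a single regression in [23]. Let $H,G,\xi$ be independent standard normal variables.

**Lemma 1.** *Fix $\kappa>0$. A tight family of variables $\Delta\in L^2$ satisfying $\mathbb E[G\Delta]\ge\kappa\|\Delta\|$ is bounded in $L^2$.*

*Proof.* Take $\Delta\neq0$ and let $A=\{|\Delta|\ge\kappa\|\Delta\|/2\}$. Splitting $\mathbb E[G\Delta]$ over $A$ and its complement gives $\mathbb E[G^2;A]\ge\kappa^2/4$. Hence $P(A)\ge\kappa^4/48$, and tightness bounds $\|\Delta\|$. ∎

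**Learning.** Minimise $\mathbb ED(W,w_*)$ over functions $W$ of $H$, subject to

$$\mathbb E[HW]\ge\{\alpha(\sigma^2+\mathbb EW^2)\}^{1/2}.\tag{13}$$

A large multiple of $H$ (if $I=\mathbb R$) or of $H_+$ (if $I=(0,\infty)$) satisfies this strictly, by our assumption on $\alpha$. So does a truncation with values in a compact subset of $I$. A minimising sequence is tight, and hence bounded by Lemma 1. Weak lower semicontinuity gives a minimiser $W_0$.

Strict feasibility gives a Lagrange multiplier $\nu$. It is positive because the constant $w_*$ is infeasible, so Equation 13 holds with equality. Write the common value as $\alpha y$.

The constraint is differentiable, so $W_0$ minimises $\mathbb E[D(W,w_*)-\ell W]$, where $\ell=\nu(H-W_0/y)$. It therefore minimises the integrand almost surely. This gives $W_0\in I$ and $u(W_0)-u(w_*)=\ell$, which is the first line of Equation 10 with $Y_0=yH$ and $a_0=\nu/y$. Moreover, $\alpha y^2=\sigma^2+\mathbb EW_0^2$, and Gaussian integration by parts in $\mathbb E[HW_0]=\alpha y$ gives $\mathbb Ep_0=\alpha$.

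**Relearning.** Put $\zeta=H-W_0/y$ and $k=u(W_0)-u(W_1)$. For $\Delta\in L^2$, define

$$\lambda=\frac{\mathbb E[W_0\Delta]}{\alpha y^2},\qquad \mu=\frac{\mathbb E[\zeta\Delta]}{\alpha_1},\qquad Q(\Delta)^2=\alpha_2\left(\|\Delta\|^2-\alpha y^2\lambda^2+\alpha_1\mu^2\right).$$

By Cauchy–Schwarz,

$$Q(\Delta)^2\ge\frac{\alpha_2\sigma^2}{\alpha y^2}\|\Delta\|^2,\qquad Q(\Delta)^2\ge\alpha_1\alpha_2\mu^2.\tag{14}$$

Thus $Q$ is a Hilbert norm equivalent to $\|\cdot\|$.

Minimise $\mathbb ED(W_0+\Delta,W_1)$ over the cone $\mathbb E[G\Delta]\ge Q(\Delta)$. The point $\Delta=0$ is feasible, with cost at most $\mathbb E[(W_0-W_1)k]<\infty$. As before, a minimiser exists.

The minimiser is not zero. Indeed, $Q(G)=\sqrt{\alpha_2}<1$, so $G-\eta k$ is strictly feasible for small $\eta>0$. Its inner product with $k$ is $-\eta\|k\|^2<0$. Approximate it by a bounded $\Delta'$ that vanishes unless $W_0$ lies in a compact subset of $I$. The cost has derivative $\mathbb E[k\Delta']<0$ at zero in the direction $\Delta'$. So a small multiple of $\Delta'$ is strictly feasible and costs less than zero does.

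Let $\Delta$ now denote the minimiser, and put $W_2=W_0+\Delta$ and $Q=Q(\Delta)>0$. The multiplier $\nu$ is positive, since otherwise $W_2=W_1$ and $\mathbb E[G\Delta]=0<Q$. Hence $\mathbb E[G\Delta]=Q$. Pointwise minimisation gives

$$u(W_2)-u(W_1)=\nu\left\{G-\frac{\alpha_2}{Q}(\Delta-\lambda W_0+\mu\zeta)\right\}.\tag{15}$$

This is the last line of Equation 10, with

$$a_2=\frac{\nu\alpha_2}{Q},\qquad Y_2=\frac{Q}{\alpha_2}G-\mu H,\qquad c=1+\lambda+\frac{\mu}{y}.\tag{16}$$

It remains to check four equations.

- Integration by parts in $\mathbb E[GW_2]=Q$ gives $\mathbb Ep_2=\alpha_2$.
- We have $\mathbb E[HW_2]=\alpha y(1+\lambda)+\alpha_1\mu$. By integration by parts, this equals $y\,\mathbb E\partial_0W_2-\alpha_2\mu$. Hence $\mathbb E\partial_0W_2=c\alpha$, that is, $\mathbb E\partial_0V=0$.
- Since $V=\Delta+(1-c)W_0$,
$$(1-c)\sigma^2+\mathbb E[W_0V]=\alpha y^2(1-c+\lambda)=-\alpha y\mu=\alpha\,\mathbb E[Y_0Y_2].$$
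- Finally,
$$\mathcal E_{\rm post}=\|\Delta\|^2+\alpha y^2\{(1-c+\lambda)^2-\lambda^2\}=Q^2/\alpha_2+\alpha_2\mu^2=\alpha_2\mathbb EY_2^2.$$

This proves existence. We use this particular solution for Theorems 2–4. By Equation 14, and by pairing Equation 15 with $\Delta$, it satisfies

$$\mathcal E_{\rm post}\le\frac{Q^2}{\alpha\rho(1-\rho)},\qquad \mathbb E[\Delta\{u(W_2)-u(W_0)\}]=-\mathbb E[k\Delta].\tag{17}$$

### Convergence to the Solution

We construct approximate solutions of Equation 9 by message passing, and show that they are close to the true weights. This strategy is due to Bayati and Montanari [24]. Starting the iteration in its stationary law follows [25].

**Lemma 2.** *Let $\mathbf X$ be either $\mathbf X_2$ or the full input matrix. There is $\beta>0$ such that, for each compact $J\subset I$ and $\varepsilon>0$, there is $\eta>0$ for which the following holds with probability tending to one. Suppose that $\mathbf w,\hat{\mathbf w}\in I^n$, that all but $\beta n$ entries of $\hat{\mathbf w}$ lie in $J$, and that*

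$$\|\mathbf X(\mathbf w-\hat{\mathbf w})\|\le\eta,\qquad \operatorname{dist}(u(\mathbf w)-u(\hat{\mathbf w}),\operatorname{row}\mathbf X)\le\eta.$$

*Then $\|\mathbf w-\hat{\mathbf w}\|+\|u(\mathbf w)-u(\hat{\mathbf w})\|\le\varepsilon$.*

*Proof.* Both $\ker\mathbf X$ and $\operatorname{row}\mathbf X$ are uniformly random subspaces with codimension proportional to $n$. By Kashin's theorem [26], there is $\kappa>0$ such that, with probability tending to one, every $\mathbf x$ in either subspace satisfies $n^{-1}\sum|x_j|\ge\kappa\|\mathbf x\|$. By the Paley–Zygmund inequality, at least $3\beta n$ entries of $\mathbf x$ then have modulus at least $\kappa\|\mathbf x\|/2$, where $\beta=\kappa^2/12$.

Put $\mathbf p=\mathbf w-\hat{\mathbf w}$, $\mathbf q=u(\mathbf w)-u(\hat{\mathbf w})$ and $N=\|\mathbf p\|+\|\mathbf q\|$. The singular values of $\mathbf X$ are bounded away from zero. So $\mathbf p$ and $\mathbf q$ lie within $C\eta$ of the two orthogonal subspaces, and $\mathbf p\cdot\mathbf q/n\le C'\eta(N+\eta)$.

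Suppose that $N>\varepsilon$ and $\eta$ is small. The projection of one of $\mathbf p,\mathbf q$ onto its subspace has norm at least $N/3$. Discard the at most $\beta n$ indices where the projection error exceeds $\kappa N/12$, and those where $\hat w_j\notin J$. At least $\beta n$ indices remain with $\max(|p_j|,|q_j|)\ge\kappa N/12$.

Since $u$ is a homeomorphism, these indices have $\min(|p_j|,|q_j|)\ge\kappa'$, where $\kappa'>0$ depends on $J$ and $\varepsilon$ but not on $\eta$. Every product $p_jq_j$ is nonnegative, so $\mathbf p\cdot\mathbf q/n\ge\beta\kappa\kappa'N/12$. For small $\eta$, this is a contradiction. ∎

**State evolution.** We use the following published result. Let $f$ and $g$ be Lipschitz maps of $\mathbb R^q$, applied to rows. Let $f$ depend also on the labels $\xi_j$, and let $g$ depend also on $d_i$ and on membership of $A_2$. Let $\mathbf Y^0$ have independent, identically distributed Gaussian rows, independent of everything else. Put $\mathbf R^{-1}=0$ and

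$$\mathbf B^m=\mathbf Xf(\mathbf Y^m)-\mathbf R^{m-1}J_m^T,\qquad \mathbf R^m=g(\mathbf B^m),\qquad \mathbf Y^{m+1}=\mathbf X^T\mathbf R^m-f(\mathbf Y^m)K_m^T.$$

Then the joint empirical laws of the rows of $(\mathbf Y^0,\dots,\mathbf Y^m)$, and of $(\mathbf B^0,\dots,\mathbf B^m)$, together with their labels, converge in probability in quadratic Wasserstein distance. The limiting sequences $(Y^m)$ and $(B^m)$ are centred Gaussian and independent of the labels. The variable $Y^0$ is independent of the later $Y^m$, and

$$\mathbb E[B^m(B^l)^T]=\mathbb E[f(Y^m)f(Y^l)^T],\qquad \mathbb E[Y^{m+1}(Y^{l+1})^T]=\alpha\,\mathbb E[g(B^m)g(B^l)^T].$$

Here $J_m=\mathbb E\nabla f(Y^m)$ and $K_m=\alpha\,\mathbb E\nabla g(B^m)$.

This is the separable, matrix-valued case of [27, Theorem 1 and Section 3.3], which extends [28]. In [27], $J_m$ and $K_m$ are empirical averages. Our Jacobians are bounded and almost everywhere continuous, so the two versions of each iterate differ by $o_P(1)$ in $\|\cdot\|$.

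**The iteration.** Fix any solution of Equations 11 and 12. Take $q=3$, with coordinates indexed by $0,2,1$ in that order, and put

$$f=(W_0,V,V_1),\qquad g=\left(\frac{d-B_0}{\alpha},\ \mathbf 1_{A_2}\frac{(1-c)d-B_2}{\alpha_2},\ 0\right).$$

Start with rows distributed as $(Y_0,Y_2,0)$. By Equations 11 and 12, every $Y^m$ has this law, and

$$J_m=\operatorname{diag}(\alpha,\alpha_2,0),\qquad K_m=-\operatorname{diag}(1,1,0).$$

We claim that successive iterates approach each other. The cross-covariance of $Y^m$ and $Y^{m+1}$ is symmetric and lies between zero and their common covariance. Equivalently, they are conditionally independent and identically distributed given a common Gaussian component. This is true for $m=0$, and the two covariance recursions preserve it.

Let $\varepsilon_{i,m}=\|Y_i^{m+1}-Y_i^m\|$. The Gaussian Poincaré inequality, applied conditionally on the common component and $\xi$, gives

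$$\|\phi(Y^{m+1},\xi)-\phi(Y^m,\xi)\|\le\|\partial_0\phi\|\,\varepsilon_{0,m}+\|\partial_2\phi\|\,\varepsilon_{2,m}$$

for Lipschitz $\phi$. Taking $\phi=W_0$ and $\phi=V$ yields

$$\varepsilon_{0,m+1}\le\frac{\|p_0\|}{\sqrt\alpha}\varepsilon_{0,m},\qquad \varepsilon_{2,m+1}\le\frac{\|p_2\|}{\sqrt{\alpha_2}}\varepsilon_{2,m}+C\varepsilon_{0,m}.$$

Since $\mathbb Ep_i^2<\mathbb Ep_i$, both ratios are less than one. So the increments of $Y^m$, and hence those of $B^m$ and $g(B^m)$, tend to zero.

Let $\hat{\mathbf w}_0,\hat{\mathbf w}_1,\hat{\mathbf w}_2$ be obtained by applying Equation 10 to the rows of $\mathbf Y^m$. Write $\approx$ for equality up to an error whose norm vanishes in probability as $n\to\infty$ and then $m\to\infty$. The iteration gives

$$\mathbf X\hat{\mathbf w}_0\approx\mathbf d,\qquad u(\hat{\mathbf w}_0)-u(w_*)\approx a_0\mathbf X^T\mathbf R_0^m,$$

$$\mathbf X_2\hat{\mathbf w}_2\approx\mathbf d_2,\qquad u(\hat{\mathbf w}_2)-u(\hat{\mathbf w}_1)\approx a_2\mathbf X^T\mathbf R_2^m.$$

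The last vector lies in $\operatorname{row}\mathbf X_2$, because $\mathbf R_2^m$ vanishes on $A_1$.

The limiting law of the $\hat{\mathbf w}_i$ does not depend on $m$, so one compact set $J$ serves for all $m$. Lemma 2 and Equation 9 give $\Lambda(\mathbf w_0)\approx\Lambda(\hat{\mathbf w}_0)$. The Lipschitz property of $F$ gives $\Lambda(\mathbf w_1)\approx\Lambda(\hat{\mathbf w}_1)$. Lemma 2 for $\mathbf X_2$ then gives $\mathbf w_2\approx\hat{\mathbf w}_2$.

On $A_1$, the iteration reads

$$\mathbf X(\hat{\mathbf w}_2-c\hat{\mathbf w}_0)=\mathbf B^m_2,\qquad \mathbf X(\hat{\mathbf w}_1-c_1\hat{\mathbf w}_0)=\mathbf B^m_1.$$

The entries on the right are asymptotically Gaussian and independent of the targets, with variances $\mathbb EV^2$ and $\mathbb EV_1^2$. Since the operator norm of $\mathbf X$ is bounded with probability tending to one, Theorem 1 follows. ∎

**Proof of Corollary 1.** For $h=1$ and $w_*=0$, Equation 10 gives $W_0=\alpha Y_0$ and $V=(1-\alpha_2)(W_1-cW_0)+\alpha_2Y_2$. So $\mathbb E\partial_0V=0$ means that $c=c_1$. By integration by parts, $V_1$ is uncorrelated with $Y_0$ and $Y_2$. Therefore $v=\mathbb EV_1^2$ and $\mathbb EV^2=(1-\alpha_2)^2v+\alpha_2\mathcal E_{\rm post}$. Solving for $\mathcal E_{\rm post}$ gives Equation 5. ∎

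### Falling

We now prove Theorem 2. Here $W_1=rW_0$, and the law of $W_0$ does not depend on $t$. Put

$$\tau=\int_r^1x^{-\gamma}dx,\qquad T=1+\tau.$$

We show that $c\asymp r^{1-\gamma}/a_2$ and then that $a_2\asymp T$. Together, these give Equation 6.

**Step 1: a formula for $c$.** Differentiating Equation 10 gives

$$\partial_0W_2=p_0p_2\left\{c+\frac{r}{a_2h(rW_0)}\right\}.$$

Since $\mathbb E\partial_0W_2=c\,\mathbb Ep_0$, it follows that

$$c=\frac{\mathbb E[p_0p_2\,r/h(rW_0)]}{a_2\,\mathbb E[p_0(1-p_2)]}>0.\tag{18}$$

The expectation in the denominator lies between $\alpha_1$ and $\alpha$.

By Equation 3, for $0<x\le1$,

$$\frac1{h(xw)}\le Cx^{-\gamma}(1+|w|^{-\gamma}),\qquad \frac1{h(xw)}\ge\frac{x^{-\gamma}}{C_R}\ \text{ if }0<|w|\le R.\tag{19}$$

Because $p_0\le\min\{1,a_0h(W_0)\}$, the numerator in Equation 18 is at most $Cr^{1-\gamma}$.

For a lower bound, choose $R$ so that $\Omega_R=\{1/R\le|W_0|\le R\}$ has probability at least $1-\alpha_2/2$. Then $\mathbb E[p_2;\Omega_R]\ge\alpha_2/2$, and $p_0$ is bounded below on $\Omega_R$. Hence

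$$c\asymp r^{1-\gamma}/a_2.\tag{20}$$

**Step 2: boundedness.** We have $k=W_0\int_r^1dx/h(xW_0)$. Minimality of $\Delta$ and Equation 19 give

$$\mathbb ED(W_2,W_1)\le\mathbb ED(W_0,W_1)\le\mathbb E[W_0k]\le CT.$$

Here we used $|W_0|^{2-\gamma}\le C(1+W_0^2+|u(W_0)|)$, whose right side is integrable.

On $\Omega_R$, Equation 19 also gives $D(W_2,W_1)\ge T(|W_2|-2R)_+/C_R$. For $\gamma<1$ this holds because $T$ is bounded. For $\gamma\ge1$ it holds because $u(2R)-u(W_1)\ge u(2R)-u(R)+k$.

Thus $W_2$ is tight, uniformly in $t$. By Lemma 1 and Equation 14, $\|\Delta\|$ is bounded. Hence so are $Q$, $\mu$ and $c$. Along a subsequence of any sequence $t\to\infty$, Equation 16 shows that $Y_2$ converges pointwise to a centred Gaussian variable $Y$.

**Step 3: $a_2/T$ is bounded above.** Suppose that $a_2/T\to\infty$. Since $r^{1-\gamma}\le CT$, Equation 20 gives $c\to0$. By Equation 12, $\mathbb EY^2\ge\sigma^2/\alpha_2>0$.

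Also $u(W_1)/a_2\to0$, so Equation 10 gives $W_2+u(W_2)/a_2\to Y$. On the event $\{Y\in I,\ Y\neq0\}$, it follows that $W_2\to Y$ and $p_2\to1$. Therefore $\alpha_2\ge P(Y\in I)$. This probability is $1$ if $I=\mathbb R$ and $1/2$ otherwise, which contradicts the bound on the load.

**Step 4: $a_2/T$ is bounded below.** Suppose that $a_2/T\to0$.

- If $\gamma>1$, then $T\asymp r^{1-\gamma}$. Equation 20 gives $c\to\infty$, contradicting Step 2.
- If $\gamma<1$, then $a_2\to0$. By tightness, $p_2\le a_2h(W_2)\to0$ in probability, contradicting $\mathbb Ep_2=\alpha_2$.
- If $\gamma=1$, then $a_2=o(t)$ and $u(W_2)\le u(W_0)-k+a_2(Y_2+cW_0)$. At each sample point, the right side is eventually below a negative multiple of $t$. Since $-u(w)\asymp\log(1/w)$ near zero, $W_2$ tends to zero exponentially. So $p_2\le Ca_2W_2\to0$, which is the same contradiction.

This proves Equation 6.

Finally, Equations 11 and 12 and integration by parts give $\mathbb E[Y_2V]=\alpha_2\mathbb EY_2^2=\mathcal E_{\rm post}$. Cauchy–Schwarz then gives $\mathbb EV^2\ge\alpha_2\mathcal E_{\rm post}$, so

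$$\mathcal E_{\rm post}\ge\frac{(1-c)^2\sigma^2}{1-\alpha_2}.$$

If $\gamma\le1$, then $c\to0$, and the last assertion of Theorem 2 follows. ∎

### The Case of Low Load

We now prove Theorem 3. Normalise $u(w_*)=0$. Put $\varphi=u^{-1}$, $S^2=\alpha\sigma^2$, $\theta=r^{1-\gamma}$ and $Z_i=a_iY_i$. Then $u(rw)=\theta u(w)-t'$, where $t'=t$ if $\gamma=1$ and $t'=0$ otherwise. Equation 10 becomes

$$u(W_0)+a_0W_0=Z_0,\qquad u(W_2)+a_2W_2=\theta Z_0+Z_2-t'-(\theta a_0-a_2c)W_0.\tag{21}$$

Since $p_0/h(W_0)=a_0(1-p_0)$, Equation 18 becomes

$$c=\theta\,\frac{a_0}{a_2}\,\frac{\alpha_2-\mathbb E[p_0p_2]}{\alpha-\mathbb E[p_0p_2]},\qquad\text{so that}\quad 0<a_2c\le\theta a_0.\tag{22}$$

We pass to subsequences freely, and use the following observation twice. Suppose that $u(W)+aW=Z+O_P(1)$, where $Z$ is centred Gaussian, $\|Z\|\to\infty$ and $\|Z\|/a\to\infty$. Then $W$ is not tight, as is seen on dividing by $\|Z\|$.

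**Learning.** Fix a variable $W$ with values in a compact subset of $I$ and with $\mathbb E[HW]>S$. It satisfies Equation 13 for all small $\alpha$, so $W_0$ is tight. Since $y\ge S/\alpha\to\infty$, the observation shows that $\|Z_0\|$ is bounded. Hence $\|Z_0\|\to s$ for some $s$, and $a_0=\|Z_0\|/y\to0$.

We have $|W_0|\le|\varphi(Z_0)|$, so $W_0\to\varphi(sH)$ with all moments. Consequently,

$$\alpha/a_0\to\chi_0:=\mathbb Eh(\varphi(sH)).$$

Equality in Equation 13 gives $S=\mathbb E[H\varphi(sH)]=s\chi_0$. In particular, $s,\chi_0>0$. For $\gamma=1$, this reads $S=se^{s^2/2}$.

**Relearning.** The bound $\mathbb ED(W_2,W_1)\le\tau\,\mathbb E|W_0|^{2-\gamma}$ shows that $W_2$ is tight.

If $a_2$ stays away from zero, then $c\to0$ by Equation 22. Equation 12 then gives $\|Y_2\|\to\infty$, and so $\|Z_2\|\to\infty$. It follows that $\|Z_2\|\to\infty$ would imply $\|Y_2\|\to\infty$, whether or not $a_2\to0$. The observation excludes this. So $\|Z_2\|$ is bounded, and hence $a_2\to0$.

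By Equation 21, $W_2\to\varphi(U)$, where $U$ is the Gaussian limit of $\theta Z_0+Z_2-t'$. All moments converge, because $|W_2|\le\varphi(2\theta|Z_0|+|Z_2|)$. Thus

$$\alpha_2/a_2\to\chi_2:=\mathbb Eh(\varphi(U)),\qquad \mathbb E[p_0p_2]=O(a_0a_2).$$

Equation 22 now gives $c\to c_*=\theta\chi_2/\chi_0$. Since $\mathbb EV^2$ is bounded and $\sigma\to\infty$, we also have $\mathcal E_{\rm post}/\sigma^2\to(1-c_*)^2$.

By Equation 12, $(\alpha_2/a_2)^2\,\mathbb EZ_2^2\to\rho S^2(1-c_*)^2$. As $\|Z_2\|$ is bounded, this rules out $\chi_2=0$. Substituting $S=s\chi_0$ and $\chi_2=c_*\chi_0/\theta$ into Equation 12 gives

$$\mathbb EZ_2^2\to\rho s^2\theta^2(1/c_*-1)^2,\qquad \mathbb E[Z_0Z_2]\to\rho s^2\theta(1/c_*-1).$$

Therefore

$$\operatorname{var}U=\theta^2s^2(1-\rho+\rho/c_*^2).$$

The function $h(\varphi(x))$ is proportional to $|x|^{\gamma/(1-\gamma)}$ if $\gamma<1$, and equals $e^x$ if $\gamma=1$. Evaluating $c_*=\theta\chi_2/\chi_0$ gives Equation 7.

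The right sides of Equation 7 are nonincreasing in $c$ and equal $r$ at $c=1$. For $\gamma>0$ they exceed $r$ at $c=r$. So the root is unique, and it lies in $(r,1)$ when $\gamma>0$. ∎

### The Case of Permanent Recovery

We now prove Theorem 4. Take $u(w)=-w^{1-\gamma}/(\gamma-1)$, so that $k=\tau W_0^{1-\gamma}$. Fix $\alpha,\rho,\sigma$, and consider any sequence with $w_*\to0$ and with $t$ varying arbitrarily.

**Step 1: learning selects a fraction $\alpha$ of the synapses.** Put

$$\Pi=W_0/y,\qquad M=-u(w_*)/(a_0y)>0,\qquad \kappa=M(w_*/y)^{\gamma-1}.$$

Equation 10 gives

$$\Pi-\kappa\Pi^{1-\gamma}=H-M,\qquad p_0=\{1+(\gamma-1)\kappa\Pi^{-\gamma}\}^{-1}.\tag{23}$$

Since $y\ge\sigma/\sqrt\alpha$, we have $\kappa/M\to0$.

If $M\to\infty$, then $\kappa\Pi^{1-\gamma}\ge M-H$ forces $\Pi\to0$ and $p_0\to0$. This contradicts $\mathbb Ep_0=\alpha$. So, along a subsequence, $M\to\bar M<\infty$ and $\kappa\to0$. Because $\Pi$ is 1-Lipschitz in $H$,

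$$\Pi\to(H-\bar M)_+,\qquad \zeta\to\min(H,\bar M)\qquad\text{in }L^2.$$

The identity $\mathbb E[H\Pi]=\alpha$ gives $P(H>\bar M)=\alpha$.

Choose $K\ge1$ with $\mathbb E[G^2;|G|>K]\le\rho/8$ and $K^2=O(\log(2/\rho))$. If the constant in Theorem 4 is large enough, then

$$\bar M^2\ge\log(1/\alpha),\qquad \bar M\ge4K/\sqrt\rho.$$

The bound $P(H>\bar M+x)\le\alpha e^{-\bar Mx}$ gives

$$\mathbb E(H-\bar M)_+^p\le\Gamma(p+1)\,\alpha/\bar M^p\qquad(p>0).\tag{24}$$

Hence $y^2=\sigma^2/(\alpha-\mathbb E\Pi^2)\to\bar y^2\le2\sigma^2/\alpha$.

**Step 2: the weights cannot fall far below $W_0$.** Put $b=1-r$ if $\gamma<2$, and $b=1$ otherwise. We claim that

$$\limsup\frac{\mathbb E\Delta_-}{b}\le\frac{6\bar y\alpha}{\bar M},\qquad \frac{\mathbb E[\Delta_-;H<\bar M]}{b}\to0.\tag{25}$$

When $b\ge1/2$, this follows from $\Delta_-\le W_0$ and Equation 24.

Otherwise, $\gamma<2$ and $\tau\le4b$. Since $u'$ is decreasing, Equation 17 gives

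$$\mathbb E[W_0^{-\gamma}\Delta_-^2]\le-\tau\,\mathbb E[W_0^{1-\gamma}\Delta]\le\tau\,\mathbb E[W_0^{1-\gamma}\Delta_-].$$

Two applications of Cauchy–Schwarz now give, for any event $A$,

$$\mathbb E[\Delta_-;A]\le\tau\left(\mathbb EW_0^{2-\gamma}\;\mathbb E[W_0^\gamma;A]\right)^{1/2}.$$

Equation 25 follows from Equation 24, because $\Gamma(1+\gamma)\Gamma(3-\gamma)\le2$.

**Step 3: relearning is confined to the selected synapses.** Suppose that $Q/b\to Q_*\in(0,\infty]$ along a subsequence. By Equation 14, $\Delta/Q$ is bounded in $L^2$. A weak limit $\Delta_*$ satisfies

$$\mathbb E[G\Delta_*]=1,\qquad \|\Delta_*\|^2\le2/\alpha_2,\qquad |\mathbb E[\min(H,\bar M)\Delta_*]|\le\rho^{-1/2}.$$

By Equation 25 and weak lower semicontinuity, $\Delta_*\ge0$ on $\{H<\bar M\}$, and

$$\mathbb E(\Delta_*)_-\le\frac{6\bar y\alpha}{\bar MQ_*}.$$

Equation 17 gives $\mathbb E[W_0^{1-\gamma}\Delta]\le0$. By Equation 23, $M-\zeta$ is a positive multiple of $W_0^{1-\gamma}$. Passing to the limit gives $\mathbb E[(\bar M-H)_+\Delta_*]\le0$.

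Therefore $\Delta_*=0$ on $\{H<\bar M\}$. It follows that $|\mathbb E\Delta_*|\le1/(\bar M\sqrt\rho)\le1/(4K)$.

**Step 4: the error is small.** The event $\{H\ge\bar M\}$ has probability $\alpha$ and is independent of $G$. Splitting at $|G|=K$ gives

$$1=\mathbb E[G\Delta_*]\le K\,\mathbb E|\Delta_*|+\left(\frac2{\alpha_2}\cdot\frac{\alpha\rho}{8}\right)^{1/2}=K\,\mathbb E|\Delta_*|+\frac12.$$

Consequently,

$$\frac1{2K}\le\mathbb E|\Delta_*|=\mathbb E\Delta_*+2\,\mathbb E(\Delta_*)_-\le\frac1{4K}+\frac{12\bar y\alpha}{\bar MQ_*},$$

and so $Q_*\le48K\bar y\alpha/\bar M$.

The sequence was arbitrary. Using Equation 17 and $\bar y^2\le2\sigma^2/\alpha$, we conclude that

$$\limsup_{w_*\to0}\ \sup_{t>0}\ \frac{\mathcal E_{\rm post}}{b^2\sigma^2}\le\frac{2\cdot48^2K^2}{\rho(1-\rho)\bar M^2}.$$

Since $K^2=O(\log(2/\rho))$ and $\bar M^2\ge\log(1/\alpha)$, this gives Equation 8. ∎

## References

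1. Ebbinghaus H (1885) Über das Gedächtnis. Leipzig: Duncker & Humblot.
2. Hinton GE, Plaut DC (1987) Using fast weights to deblur old memories. Proc 9th Annu Conf Cogn Sci Soc: 177–186.
3. Stone JV, Hunkin NM, Hornby A (2001) Predicting spontaneous recovery of memory. Nature 414: 167–168.
4. Stone JV, Jupp PE (2007) Free-lunch learning: modeling spontaneous recovery of memory. Neural Comput 19: 194–217.
5. Stone JV, Jupp PE (2008) Falling towards forgetfulness: synaptic decay prevents spontaneous recovery of memory. PLoS Comput Biol 4: e1000143.
6. Loewenstein Y, Kuras A, Rumpel S (2011) Multiplicative dynamics underlie the emergence of the log-normal distribution of spine sizes in the neocortex in vivo. J Neurosci 31: 9481–9488.
7. Pogodin R, Cornford J, Ghosh A, Gidel G, Lajoie G, Richards BA (2024) Synaptic weight distributions depend on the geometry of plasticity. ICLR. arXiv:2305.19394.
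8. Wixted JT, Ebbesen EB (1991) On the form of forgetting. Psychol Sci 2: 409–415.
9. Bahrick HP (1984) Semantic memory content in permastore: fifty years of memory for Spanish learned in school. J Exp Psychol Gen 113: 1–29.
10. Fusi S, Drew PJ, Abbott LF (2005) Cascade models of synaptically stored memories. Neuron 45: 599–611.
11. Benna MK, Fusi S (2016) Computational principles of synaptic memory consolidation. Nat Neurosci 19: 1697–1706.
12. Kivinen J, Warmuth MK (1997) Exponentiated gradient versus gradient descent for linear predictors. Inf Comput 132: 1–63.
13. Gunasekar S, Lee J, Soudry D, Srebro N (2018) Characterizing implicit bias in terms of optimization geometry. ICML.
14. Woodworth B, Gunasekar S, Lee JD, Moroshko E, Savarese P, et al. (2020) Kernel and rich regimes in overparametrized models. COLT.
15. Lippl S, Lindsey JW (2024) Inductive biases of multi-task learning and finetuning: multiple regimes of feature reuse. arXiv:2310.02396.
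16. Anguita N, Locatello F, Saxe AM, Mondelli M, Mancini F, et al. (2026) A theory of how pretraining shapes inductive bias in fine-tuning. arXiv:2602.20062.
17. Declèves A, Boursier E, Flammarion N (2026) Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks. arXiv:2609.34756.
18. Kaushik C, Romberg J, Muthukumar V (2024) Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks. arXiv:2406.02769.
19. Celentano M, Montanari A (2021) CAD: debiasing the Lasso with inaccurate covariate model. arXiv:2107.14172.
20. Ryan TJ, Roy DS, Pignatelli M, Arons A, Tonegawa S (2015) Engram cells retain memory under retrograde amnesia. Science 348: 1007–1013.
21. Freedman DA (1983) A note on screening regression equations. Am Stat 37: 152–155.
22. Wendel JG (1962) A problem in geometric probability. Math Scand 11: 109–111.
23. Bellec PC, Koriyama T (2023) Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv preprint.
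24. Bayati M, Montanari A (2012) The LASSO risk for Gaussian matrices. IEEE Trans Inf Theory 58: 1997–2017.
25. Donoho D, Montanari A (2016) High dimensional robust M-estimation: asymptotic variance via approximate message passing. Probab Theory Relat Fields 166: 935–969.
26. Kashin BS (1977) Diameters of some finite-dimensional sets and classes of smooth functions. Izv Akad Nauk SSSR Ser Mat 41: 334–351.
27. Gerbelot C, Berthier R (2023) Graph-based approximate message passing iterations. Inf Inference 12. arXiv:2109.11905.
28. Javanmard A, Montanari A (2013) State evolution for general approximate message passing algorithms, with applications to spatial coupling. Inf Inference 2: 115–144.
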